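# When is stability free? Fast rates for every reward in noisy nonlinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for reinforcement learning in continuous spaces are usually derived from stability, curvature or margin assumptions on the unknown optimal $Q$-function. We prove that stability is automatic for a class of noisy nonlinear systems that includes a standard discretization of mechanical systems. It holds for every bounded state reward, even when the optimal policy is discontinuous, with constants polynomial in the horizon and dimension. As a result, when the dynamics are linear in smooth features, $\widetilde\Theta(1/\epsilon)$ episodes of reward-free exploration are necessary and sufficient to find $\epsilon$-optimal policies for all rewards at once. With two actions in place of an interval, order $1/\epsilon^2$ episodes can be necessary. When the actuation is known, the minimax regret with polynomial constants is of order $T^{1/3}$.

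## 1 Introduction

Experiments on a robot or a vehicle are costly, so the number of episodes needed to learn a policy often decides whether reinforcement learning (RL) can be used. Standard guarantees require order $1/\epsilon^2$ episodes for an $\epsilon$-optimal policy. Duan and Wainwright [DW24] proposed that continuous control is typically much easier. They showed that when the Bellman operator and the occupation measures respond stably to perturbations, the value gap of a greedy policy is *quadratic* in its Bellman residual.

Their work leaves open which systems are stable. The hypothesis concerns the optimal $Q$-function, which depends on the system through a long nonconvex recursion. Moreover, nonlinear problems have ties. A vehicle can pass an obstacle on either side, and near such a state a tiny error changes the whole trajectory.

This paper derives stability from conditions on the system itself. The conditions place no restriction on the state reward beyond boundedness.

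### 1.1 A simple illustrative example: Mountain Car revisited

The motivating experiment in [DW24] is a car on a hill, with position $x$, velocity $y$ and force $a\in[-1,1]$. Away from the walls, it evolves as
$$y'=y+0.0015\,a-0.0025\,\mathrm{slope}(x)+\text{noise},\qquad x'=x+y'+\text{noise},$$
and the force costs $a^2/10$. The observed value gap decays as $1/n$ in the sample size. The curvature guarantee in [DW24] does not cover this problem. It asks that the features achievable at a state fill a strongly convex set, whereas here one scalar action traces a curve in $\mathbb R^{3000}$.

The property that we use is that a change of force has the same effect as a change of the current velocity. The velocity has just been perturbed by noise. Thus the noise randomly tilts the optimization over actions, which makes near-ties rare. Our results apply to the finite-horizon car with the walls removed and any bounded reward.

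### 1.2 Contributions of this paper

**Stability for every reward.** Theorem 1 shows that the distance of any policy from the optimal one is controlled by the square root of its value gap. Theorem 2 deduces that value gaps are quadratic in Bellman residuals. Both results are global, and neither requires linearity, realizability or Bellman completeness.

**Sample complexity $1/\epsilon$.** Theorem 3 learns a system with unknown drift and actuation from $\widetilde O(1/\epsilon)$ episodes. The guarantee holds simultaneously for all rewards, including those chosen after seeing the data. Misspecification of size $\eta$ leaves an error of order $\eta^2$.

**Sharp limits.** Theorem 4 shows that the rate $1/\epsilon$ is optimal, and that it fails if any one of our three structural conditions is dropped. With known actuation, we prove regret bounds of the form $\min\{T^{1/3},e^{\Theta(\rho^2)}\}$ from both sides, up to polynomial and logarithmic factors. Here $\rho$ is the one-step ratio of control authority to noise.

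### 1.3 Related work

**Fast rates in RL.** For finite action sets, fast rates follow from gaps or margins [HZG21, HKU21]. For continuous actions, the closest work is [DW24]. Wang, Blanchet and Glynn [WBG26] obtain minimax rates under growth and margin assumptions on $Q^\star$. Blanchet, Hao and Xu [BHX26] obtain logarithmic regret for discretized diffusions under quadratic-advantage and value-gradient conditions, globally or on separated branches. We make no assumption on $Q^\star$.

**Learning to control.** For linear-quadratic control, the loss of certainty equivalence is quadratic in the model error [MTR19], and known actuation permits logarithmic regret [CCK20]. For nonlinear dynamics that are linear in known features, Kakade et al. [K+20] prove $\sqrt T$ regret, which yields sample complexity $1/\epsilon^2$. The faster rates in [WSJ23, W+25] assume that the best controller in a smooth parametric class varies smoothly with the system. The paper [W+25] also assumes persistent excitation.

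**Origins of the techniques.** The link between differentiability of a semiconvex value function and uniqueness of optimal controls is classical [CS04]. It parallels the twist condition in optimal transport [V09]. Theorem 1 is a quantitative version, related to transport estimates that assume a Lipschitz optimal map [G11]. Our exponent $2/3$ has a counterpart in classification [AT07]. Reward-free exploration was introduced in [J+20], and driving uncertainty down at rate $1/n$ for all policies follows the idea of [W+22].

## 2 Fast rates for noisy nonlinear systems

### 2.1 Basic set-up

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbols $C$ and $c_0$ denote positive universal constants.

States lie in $\mathbb R^d$, and actions lie in a compact convex set $\mathcal A\subset\mathbb R^m$ of diameter $\rho$. For $h=1,\dots,H$,
$$S_{h+1}=F_h(S_h,A_h)+W_h,$$
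where the $W_h\sim\mathcal N(0,I_d)$ are independent. The initial state is $S_1=X_0+W_0$, with $X_0$ arbitrary and independent of the noise. Fix $\lambda\in(0,1]$ and $K\ge1$. We assume the following.

- **(Cost)** The reward is $r_h(s)-c(a)\in[0,1]$. The function $r_h$ is measurable, and $c$ is continuous and $\lambda$-strongly convex.
- **(Smooth)** Each $F_h$ is $C^2$ on $\mathbb R^d\times\mathbb R^m$, with $\|D_aF_h\|\le1$ and $\|D_a^2F_h\|\le 1$. For $a\in\mathcal A$, we have $\|D_sF_h\|\le K$.
- **(Match)** There are $C^1$ vector fields $v_{h,i}$ with $|v_{h,i}|\le K$ and $|\operatorname{div}v_{h,i}|\le K$ such that
$$D_sF_h(s,a)\,v_{h,i}(s)=\partial_{a_i}F_h(s,a)\qquad\text{for all } (s,a)\in\mathbb R^d\times\mathbb R^m,\ i\le m.$$

The identity covariance and the two bounds by one are normalizations of the state and action coordinates. Condition (Match) says that each input can be imitated by moving the current state. Subject to the stated derivative bounds, it holds in the following cases.

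1. **Invertible drift.** If $F=f(s)+Ba$ with $Df$ invertible, take $v_i=(Df)^{-1}Be_i$.
2. **An impulse followed by any smooth map.** If $F=G(s+Ba)$, take $v_i=Be_i$.
3. **Mechanical systems**, possibly underactuated, under the semi-implicit Euler scheme $y'=y+\delta\{f(x,y)+B(x)a\}$, $x'=x+\delta y'$. Take $v_i=\big(0,\ \delta(I+\delta D_yf)^{-1}B(x)e_i\big)$.

A policy $\pi$ is a sequence of measurable maps $\pi_h:\mathbb R^d\to\mathcal A$, with expected return $J(\pi)$ and value functions $V_h^\pi,Q_h^\pi$. Define
$$(PV)(x)=\mathbb E\,V(x+W),\qquad (\mathcal T_hV)(s,a)=r_h(s)-c(a)+(PV)(F_h(s,a)).$$
Then $Q_h^\star=\mathcal T_hV^\star_{h+1}$ and $V_h^\star=\max_aQ^\star_h$, with $V^\star_{H+1}=0$. Let $\pi^\star$ be any measurable greedy policy for $Q^\star$, and set $\Delta_h=V_h^\star-Q_h^\star$. The standard performance-difference identity is
$$\mathrm{gap}(\pi):=J(\pi^\star)-J(\pi)=\sum_{h=1}^H\mathbb E_\pi\,\Delta_h(S_h,A_h).\tag{1}$$

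### 2.2 Noise implies stability

A *weight* is a bounded Lipschitz function $\tau:\mathbb R^d\to[0,\infty)$. Its *energy* under $\pi$ at stage $h$ is
$$\mathcal E_h^\pi(\tau)=\mathbb E_\pi\big[\tau(S_h)^2+\tau(S_h)\,|\nabla\tau(S_h)|\big].$$

**Theorem 1.** *Let $\kappa=144\,m^2\sqrt d\,KH/\lambda^2$. For every stage $h$, policy $\pi$, measurable map $\alpha:\mathbb R^d\to\mathcal A$ and weight $\tau$,*
$$\Big(\mathbb E_\pi\big[\tau(S_h)\,|\alpha(S_h)-\pi_h^\star(S_h)|\big]\Big)^2\le\kappa\;\mathbb E_\pi\big[\Delta_h(S_h,\alpha(S_h))\big]\;\mathcal E_h^\pi(\tau).$$

See Section 4.1 for the proof.

The theorem gives stability of occupation measures. Let $|g|\le 1$, with $g$ being $1$-Lipschitz in the action. For $j\le h$, the function $\mathbb E_{\pi^\star}[g(S_h,A_h)\mid S_j=s,A_j=a]$ is also $1$-Lipschitz in $a$, by Lemma 2(a) below. Telescoping over $j$ and taking $\tau\equiv1$ gives, for every policy,
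$$\big|(\mathbb E_\pi-\mathbb E_{\pi^\star})\,g(S_h,A_h)\big|\le\sum_{j\le h}\mathbb E_\pi|A_j-\pi_j^\star(S_j)|\le\sqrt{\kappa H\,\mathrm{gap}(\pi)}.$$

### 2.3 From stability to fast rates

Let $\widehat Q_h$ be bounded, measurable and continuous in $a$. Set $\widehat V_h=\max_a\widehat Q_h$ and $\widehat V_{H+1}=0$, and let $\widehat\pi$ be a greedy policy. A weight $b_h$ is an *envelope* of the Bellman residual $g_h=\widehat Q_h-\mathcal T_h\widehat V_{h+1}$ if
$$|g_h(s,a)|\le b_h(s)\quad\text{and}\quad|g_h(s,a)-g_h(s,a')|\le b_h(s)\,|a-a'|$$
for all $s$ and all $a,a'\in\mathcal A$. Define $\Gamma(t)=2(1+t^2)^2e^{t^2}$.

**Theorem 2.** *Suppose that the residuals have envelopes $b_1,\dots,b_H$.*

*(a) Without further assumptions,*
$$\mathrm{gap}(\widehat\pi)\le10\,\kappa KH^2\sum_h\sup_\pi\mathcal E^\pi_h(b_h).$$

*(b) If $\widehat V_h\ge V^\star_h$ for all $h$ (optimism), then*
$$\mathrm{gap}(\widehat\pi)\le\min\Big\{10\,\kappa KH^2\,\Gamma(\rho)\sum_h\mathcal E_h^{\widehat\pi}(b_h),\ \ 9\,\kappa^{1/3}H^{5/3}\Big(\sum_h\mathbb E_{\widehat\pi}\,b_h(S_h)^2\Big)^{2/3}\Big\}.$$

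*(c) If $\widehat V_h\le V_h^{\widehat\pi}$ for all $h$ (pessimism), then*
$$\mathrm{gap}(\widehat\pi)\le10\,\kappa KH^2\,\Gamma(\rho)\sum_h\mathcal E_h^{\pi^\star}(b_h).$$

See Section 4.2 for the proof.

For a constant envelope $b$, part (a) gives $10\kappa KH^3b^2$. This is the quadratic scaling of [DW24], obtained without a stability hypothesis or a restriction to a neighborhood of $Q^\star$. The envelope is a stronger measure of the residual than their $L^2$-norm, for a reason that we now explain.

### 2.4 Intuition for fast rates

Consider the toy problem $Q^\star(s,a)=sa$, with $a\in[-1,1]$ and $s\sim\mathcal N(0,1)$. The optimal policy jumps at zero. Reversing it on $[0,t]$ costs order $t^2$, and changes the action by order $t$ on average, as Theorem 1 predicts.

This reversal can be caused by a residual of height and width $t$. Its mean square is of order $t^3$, but its energy is of order $t^2$. So the gradient term in the energy is needed, and without it the correct exponent is $2/3$.

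In general, a jump in the optimal action creates a convex kink in the value function along some $v_{h,i}$. A Lipschitz semiconvex function has only a limited amount of such curvature, and the noise prevents the state from concentrating on it.

## 3 Consequences for learning the dynamics

As in [DW24], the rewards are known at planning time.

### 3.1 Planning with an estimated model

Suppose that we have models $\widehat F_h$, which are measurable and $C^1$ in $a$, and weights $u_h$ such that
$$|\widehat F_h-F_h|(s,a)+\|D_a\widehat F_h-D_aF_h\|(s,a)\le u_h(s)\qquad\text{for all } s \text{ and } a\in\mathcal A.\tag{2}$$
For $\sigma\in\{-1,0,1\}$, the *$\sigma$-planner* sets $\widehat V_{H+1}=0$ and computes
$$\widetilde Q_h(s,a)=r_h(s)-c(a)+(P\widehat V_{h+1})(\widehat F_h(s,a))+\sigma Hu_h(s).$$
It lets $\widehat V_h$ be the projection of $\max_a\widetilde Q_h$ onto $[0,H-h+1]$, and acts greedily for $\widetilde Q_h$.

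**Proposition 1.** *Under (2), Theorem 2 applies to the $\sigma$-planner with $b_h=3Hu_h$. The planner is optimistic for $\sigma=1$ and pessimistic for $\sigma=-1$.*

See Appendix A for the proof. In particular, planning in *any* model with constant error bound $u$ loses at most $90\kappa KH^5u^2$. The model can be a kernel estimate, a neural network or an imperfect simulator.

### 3.2 Linear function approximation

Now suppose that
$$F_h(s,a)=F_h^0(s,a)+\Theta_h\Phi(s,a)+\mathrm{rem}_h(s,a),\qquad\Phi(s,a)=\phi(s)\otimes\psi(a)\in\mathbb R^p.\tag{3}$$
The $C^1$ functions $F_h^0,\phi,\psi$ and the following bounds are known.

- We have $\|\Theta_h\|_F\le R$, and $|\mathrm{rem}_h|+\|D_a\mathrm{rem}_h\|\le\eta$ for $a\in\mathcal A$.
- The state features are smooth, with $\|D^k\phi\|_F\le\omega^k$ for all $k\ge0$.
- The action features satisfy $|\psi|\le1$ and $\|D\psi\|\le1$ on $\mathcal A$. A known distribution $\nu$ on $\mathcal A$ has $\mathbb E_\nu[\psi\psi^\top]\succeq I/\gamma$.

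Normalized Fourier features of the state times polynomials of the action, as used in the experiment of [DW24], have this form.

At stage $h$, we are given up to $n\ge2$ transitions $(s_j,a_j,s_j')$. They may be collected adaptively, provided that each noise variable is independent of its own pair $(s_j,a_j)$ and of the earlier transitions. Ridge regression gives
$$\Lambda_h=I+\sum_j\Phi_j\Phi_j^\top,\qquad\widehat\Theta_h=\sum_j\big(s_j'-F_h^0(s_j,a_j)\big)\Phi_j^\top\Lambda_h^{-1},\qquad\widehat F_h=F_h^0+\widehat\Theta_h\Phi,$$
where $\Phi_j=\Phi(s_j,a_j)$. We use the weights
$$u_h(s)=\eta+2\beta\,\|z_h(s)\|_F,\qquad z_h(s)=\Lambda_h^{-1/2}(\phi(s)\otimes I),$$
and the parameters
$$\beta=R+\eta\sqrt n+\sqrt{d\{p\log(1+n)+2\log(dHn)\}},\quad M=\beta^2p\log(1+n),\quad N=\lceil5\omega^2+2\log(\gamma n)\rceil.$$
When $\eta\le n^{-1/2}$, all three parameters are polylogarithmic in $n$.

**Lemma 1.**

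*(a) With probability at least $1-1/n$, the bound (2) holds for all stages and all sample sizes up to $n$.*

*(b) For every policy, $\mathcal E_h^\pi(u_h)\le2\sqrt N\,\{\mathbb E_\pi u_h(S_h)^2+4\beta^2/n\}$.*

*(c) Suppose that the $k$-th transition at stage $h$ is collected by following a policy $\pi^k$, chosen from the past, and then drawing $A_h\sim\nu$. If $\psi\equiv1$, any action may be used. Let $u_h^k$ be computed from the first $k-1$ transitions. Then $\mathbb E\sum_{k=1}^n\mathbb E_{\pi^k}u_h^k(S_h)^2\le18\gamma M$.*

See Appendix A for the proof.

### 3.3 Consequences for reward-free exploration

In each round $k=1,\dots,n$, do the following.

1. Compute $\widehat F^k$ and $u^k$ from the data so far. Let $\pi^k$ be optimal in the model $\widehat F^k$ for the rewards $\bar u_h^k=\min\{1,(u_h^k)^2\}$.
2. For each $h$, run one episode that follows $\pi^k$ to stage $h$ and then draws $A_h\sim\nu$. Add that transition to the data for stage $h$.

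After these $nH$ episodes, answer any task $(r,c)$ with the $0$-planner.

**Theorem 3.** *There is a random variable $X$, not depending on the task, such that $\mathrm{gap}(\widehat\pi)\le X$ simultaneously for all $(r,c)$ satisfying* (Cost)*, and*
$$\mathbb EX\le C\,\kappa KH^{10}\sqrt N\,\gamma^2\beta^2\,\frac{M}{n}.$$

See Section 4.3 for the proof.

Thus, for $\eta=0$, the sample complexity is
$$\widetilde O\big(\mathrm{poly}(d,m,p,H,K,R,\omega,\gamma,1/\lambda)\,/\,\epsilon\big).$$
No coverage, excitation or uniqueness assumption is made on the optimal policy. For $\eta>0$, taking $n\asymp\eta^{-2}$ gives a value gap of order $\eta^2$, up to the same factors.

### 3.4 Consequences for off-line and on-line RL

Given $n$ off-line transitions per stage, measure covariate shift by
$$\mathrm{Sh}_h=\operatorname{tr}\big[(\Lambda_h/n)^{-1}(\Sigma_h\otimes I)\big],\qquad\Sigma_h=\mathbb E_{\pi^\star}[\phi(S_h)\phi(S_h)^\top].$$

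**Corollary 1 (Off-line).** *With probability at least $1-1/n$, the pessimistic planner satisfies*
$$\mathrm{gap}(\widehat\pi)\le C\,\kappa KH^4\,\Gamma(\rho)\sqrt N\,\frac{\beta^2}{n}\sum_h(1+\mathrm{Sh}_h).$$

For the on-line result, suppose that $\psi\equiv1$. The effect of the action is then known up to $\eta$, while the drift is unknown. Set $n=T$. In each episode $t$, run the policy $\pi^t$ given by the optimistic planner on all past data. Let $\mathrm{Regret}(T)=\sum_{t\le T}\mathrm{gap}(\pi^t)$.

**Corollary 2 (On-line).** *We have*
$$\mathbb E\,\mathrm{Regret}(T)\le C\min\Big\{\kappa^{1/3}H^{11/3}M^{2/3}\,T^{1/3},\ \ \kappa KH^5\,\Gamma(\rho)\sqrt N\,M\Big\}.$$

Both corollaries are proved in Appendix B, and neither needs a burn-in. The factor $\Gamma(\rho)$ does not grow with the horizon. For the noise level of the Mountain Car in [DW24], we have $\rho=0.3$.

### 3.5 Lower bounds

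**Theorem 4.** *Each claim below concerns a pair of instances of (3) with $d=m=p=R=1$, $H=3$, $\eta=0$, $\psi\equiv1$ and known rewards. The pair may depend on $n$ or $T$.*

*(a) For all large $n$, there is a pair satisfying our assumptions with $\rho=2$, $\lambda=1/2$ and $K=\omega=1$, such that every learner using $n$ episodes has expected gap at least $c_0/n$ on one of the two.*

*(b) The lower bound becomes $c_0/\sqrt n$, with all remaining parameters of constant order, if we allow any one of the following: (i) $\mathcal A=\{-1,1\}$; (ii) $c=0$; (iii) failure of* (Match) *at one stage.*

*(c) For every large even integer $\rho$ and every $T$, there is a pair satisfying our assumptions with $\lambda=1/(5\rho^2)$ and $K,\omega\le\rho$, such that every learner has, on one of the two,*
$$\mathbb E\,\mathrm{Regret}(T)\ge c_0\min\{T^{1/3},e^{\rho^2/72}\}.$$

See Section 4.4 for the proof.

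Part (b)(i) shows that an interval of actions can be strictly easier to learn than its two endpoints. Taking $\rho\asymp\sqrt{\log T}$ in part (c) shows that $1/3$ is the best regret exponent for bounds that are polynomial in the parameters.

## 4 Proofs

We use the following facts about Gaussian smoothing, proved in Appendix A.

**Lemma 2.** *Let $Z$ be bounded and measurable.*

*(a) If $Z$ takes values in an interval of length $\ell$, then $|\nabla PZ|\le\ell/2$ and $\|\nabla^2PZ\|\le\ell/2$.*

*(b) If $|x'-x|\le t$, then $|\nabla PZ(x')|^2$ and $\|\nabla^2PZ(x')\|^2$ are both at most $\Gamma(t)\,P(Z^2)(x)$.*

### 4.1 Proof of Theorem 1

**High-level outline.** Step 1 bounds the distance between two actions by the difference of the slopes of the continuation value at these actions. Step 2 bounds this difference by a second difference of the maximized value. Step 3 integrates the second difference by parts against the noise.

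Fix $h$, and let $q(s,a)=(PV^\star_{h+1})(F_h(s,a))$. By Lemma 2(a) and (Smooth), we have $|\nabla_aq|\le H$ and $\|\nabla_a^2q\|\le H$ for all $a\in\mathbb R^m$. At a state $s$, abbreviate
$$a=\alpha(s),\quad a^\star=\pi^\star_h(s),\quad\delta=|a-a^\star|,\quad\Delta=\Delta_h(s,a),\quad\mu=\nabla_aq(s,a)-\nabla_aq(s,a^\star).$$

**Step 1: From actions to slopes.** Let $t\in(0,1]$. Moving from $a$ to $a+t(a^\star-a)\in\mathcal A$ gains at most $\Delta$. Smoothness of $q$ and strong convexity of $c$ therefore give
$$\Delta\ge t\langle\nabla_aq(s,a),a^\star-a\rangle-\tfrac H2t^2\delta^2-t\{c(a^\star)-c(a)\}+\tfrac\lambda2t(1-t)\delta^2.$$
The same inequality holds with $a$ and $a^\star$ exchanged and with $0$ on the left. Adding the two yields
$$\Delta/t\ge-|\mu|\delta+\{\lambda-(H+\lambda)t\}\delta^2.$$
Take $t=\lambda/(4H)$, so that the coefficient of $\delta^2$ is at least $\lambda/2$. Solving the quadratic inequality gives
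$$\lambda\delta\le2|\mu|+\sqrt{8H\Delta}.\tag{4}$$

**Step 2: From slopes to second differences.** Fix $i\le m$, and define
$$U(s,t)=\max_{a'\in\mathcal A}\{q(s,a'+te_i)-c(a')\},\qquad\Xi(s)=U(s,\tau(s))+U(s,-\tau(s))-2U(s,0).$$
The function $U$ is locally Lipschitz, and is $H$-Lipschitz in $t$. Using $a$ and $a^\star$ as candidates in the maximum, we obtain
$$U(s,\pm\tau)\ge U(s,0)-\Delta\pm\tau\,\partial_{a_i}q(s,a)-H\tau^2/2,$$
$$U(s,\mp\tau)\ge U(s,0)\mp\tau\,\partial_{a_i}q(s,a^\star)-H\tau^2/2.$$
Adding these and choosing the sign gives
$$\tau|\mu_i|\le\Delta+H\tau^2+\Xi.\tag{5}$$

**Step 3: Integration by parts.** Let $\xi_y$ be the flow of $v=v_{h,i}$. It exists for all times $y$ because $v$ is bounded and $C^1$. By (Match), the map $y\mapsto F_h(\xi_y(s),a'-ye_i)$ is constant for every $a'$. Hence
$$U(\xi_y(s),t)=U(s,t+y).$$

Define
$$G(s)=\int_0^{\tau(s)}\{U(s,t)-U(s,-t)\}\,dt.$$
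This function is locally Lipschitz, and $|G|\le H\tau^2$. Writing $\tau_y=\tau(\xi_y(s))$, we have
$$G(\xi_y(s))=\int_y^{y+\tau_y}U(s,t)\,dt-\int_{y-\tau_y}^yU(s,t)\,dt.$$
Differentiating at $y=0$ shows that, for almost every $s$,
$$\langle v,\nabla G\rangle=\Xi+\{U(s,\tau)-U(s,-\tau)\}\langle v,\nabla\tau\rangle.\tag{6}$$

Under any policy, $S_h=X+W$, where $W$ is standard Gaussian and independent of $X$. The functions $G$, $v$, $\operatorname{div}v$ and $\langle v,\nabla G\rangle$ are bounded. Gaussian integration by parts, conditionally on $X$, therefore gives
$$\mathbb E\langle v,\nabla G\rangle=\mathbb E\big[G\,(\langle v,W\rangle-\operatorname{div}v)\big].$$
Combining this with (6), we find
$$\mathbb E\,\Xi\le KH\,\mathbb E\big[\tau^2(|W|+1)+2\tau|\nabla\tau|\big].$$

To remove $|W|$, let $\varrho=(|W|^2+d)^{1/2}$. Then $|W|\le|W|^2/\varrho+\sqrt d$, and the field $W/\varrho$ has norm at most one and divergence at most $\sqrt d$. A second integration by parts gives
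$$\mathbb E[\tau^2|W|]\le\mathbb E\operatorname{div}(\tau^2W/\varrho)+\sqrt d\,\mathbb E\tau^2\le2\sqrt d\,\mathbb E\tau^2+2\,\mathbb E[\tau|\nabla\tau|].$$
Consequently $\mathbb E\,\Xi\le4\sqrt d\,KH\,\mathcal E$, where $\mathcal E=\mathcal E_h^\pi(\tau)$.

**Conclusion.** Apply (5) and the last bound to the weight $t\tau$. For every $t>0$,
$$t\,\mathbb E[\tau|\mu_i|]\le\mathbb E\Delta+5\sqrt d\,KH\,t^2\mathcal E.$$
Optimizing over $t$ gives $\mathbb E[\tau|\mu_i|]\le2(5\sqrt d\,KH\,\mathcal E\,\mathbb E\Delta)^{1/2}$. Now multiply (4) by $\tau$, use $|\mu|\le\sum_i|\mu_i|$, and apply Cauchy–Schwarz to the last term:
$$\lambda\,\mathbb E[\tau\delta]\le(4\sqrt5+\sqrt8)\,m\,(\sqrt d\,KH\,\mathcal E\,\mathbb E\Delta)^{1/2}.$$
Since $4\sqrt5+\sqrt8<12$, the theorem follows. ∎

### 4.2 Proof of Theorem 2

Write $Z_h=\widehat V_h-V_h^\star$, $\delta_h=|\widehat\pi_h-\pi_h^\star|$ and $\widehat\Delta_h(s)=\Delta_h(s,\widehat\pi_h(s))$. Inside expectations, a function with index $h$ is evaluated at $S_h$. By definition,
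$$\widehat Q_h-Q_h^\star=g_h+(PZ_{h+1})\circ F_h.\tag{7}$$

For bounded measurable $Z$, define $\tau_Z(s)=\max_{a\in\mathcal A}|\nabla PZ(F_h(s,a))|$. This is a weight, and $|\nabla\tau_Z|\le K\max_a\|\nabla^2PZ(F_h(s,a))\|$ almost everywhere. Lemma 2(b), with $t=0$ and with $t=\rho$, gives
$$\tau_Z^2+\tau_Z|\nabla\tau_Z|\le\min\Big\{4K\max_aP(Z^2)(F_h(s,a)),\ \ 2K\,\Gamma(\rho)\min_aP(Z^2)(F_h(s,a))\Big\}.\tag{8}$$

Since $\widehat\pi$ is greedy and $\mathcal A$ is convex, (7) implies $\widehat\Delta_h\le(b_h+\tau_{Z_{h+1}})\,\delta_h$. Apply Theorem 1 to each of the two weights and solve for $\mathbb E_\pi\widehat\Delta_h$. For every policy $\pi$, we obtain
$$\mathbb E_\pi\widehat\Delta_h\le\kappa\Big(\sqrt{\mathcal E_h^\pi(b_h)}+\sqrt{\mathcal E_h^\pi(\tau_{Z_{h+1}})}\Big)^2.\tag{9}$$
Evaluating (7) at $\pi_h^\star(s)$ and at $\widehat\pi_h(s)$ also gives
$$-b_h(s)+PZ_{h+1}(F_h(s,\pi_h^\star(s)))\le Z_h(s)\le b_h(s)+PZ_{h+1}(F_h(s,\widehat\pi_h(s))).\tag{10}$$

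**Proof of part (a).** By (10), $|Z_h|$ is at most the optimal value function for the rewards $b_h,\dots,b_H$. Follow any policy $\pi$ through stage $h$, and then a policy attaining this optimal value. Jensen's inequality shows that
$$\mathbb E_\pi Z_{h+1}^2\le H\sum_j\sup_{\pi'}\mathbb E_{\pi'}b_j^2.$$
The maximizing action in (8) is itself a measurable decision rule, so
$$\mathcal E_h^{\widehat\pi}(\tau_{Z_{h+1}})\le4K\sup_\pi\mathbb E_\pi Z_{h+1}^2.$$
Summing (9) with $\pi=\widehat\pi$ and using (1) proves the claim, with constant $2\kappa(1+4KH^2)\le10\kappa KH^2$.

**Proof of part (b).** Optimism and (10) give $0\le Z_h(s)\le\mathbb E_{\widehat\pi}[\sum_{j\ge h}b_j\mid S_h=s]$. Therefore
$$(\mathbb E_{\widehat\pi}Z_{h+1}^2)^{1/2}\le\sum_{j>h}(\mathbb E_{\widehat\pi}b_j^2)^{1/2}.\tag{11}$$
The second bound in (8) gives $\mathcal E_h^{\widehat\pi}(\tau_{Z_{h+1}})\le2K\Gamma(\rho)\,\mathbb E_{\widehat\pi}Z_{h+1}^2$. Summing (9) proves the first claim, with constant $2\kappa\{1+2KH^2\Gamma(\rho)\}$.

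For the second claim, let
$$B_h(s)=b_h(s)+5\{P(Z_{h+1}^2)(F_h(s,\widehat\pi_h(s)))\}^{1/2}.$$
If $\delta_h\le1$, then (7), Lemma 2(b) and $\Gamma(1)<25$ give $\widehat\Delta_h\le B_h\delta_h$. If $\delta_h>1$, optimism gives
$$\widehat\Delta_h(s)\le(\widehat Q_h-Q_h^\star)(s,\widehat\pi_h(s))\le B_h(s).$$
In both cases $\widehat\Delta_h\le B_h\sqrt{\delta_h}$. By Cauchy–Schwarz and Theorem 1 with $\tau\equiv1$,
$$\mathbb E_{\widehat\pi}\widehat\Delta_h\le(\mathbb E_{\widehat\pi}B_h^2)^{1/2}\,(\kappa\,\mathbb E_{\widehat\pi}\widehat\Delta_h)^{1/4}.$$
Thus $\mathbb E_{\widehat\pi}\widehat\Delta_h\le\kappa^{1/3}(\mathbb E_{\widehat\pi}B_h^2)^{2/3}$. By (11), $\mathbb E_{\widehat\pi}B_h^2\le25H\sum_j\mathbb E_{\widehat\pi}b_j^2$. Summing over $h$ and using $25^{2/3}<9$ proves the claim.

**Proof of part (c).** Let $Y_h=V_h^\star-V_h^{\widehat\pi}$. Pessimism and (10) give
$$0\le Y_h(s)\le-Z_h(s)\le\mathbb E_{\pi^\star}\Big[\sum_{j\ge h}b_j\,\Big|\,S_h=s\Big].$$
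By (8), both $\tau_{Y_{h+1}}$ and $\tau_{Z_{h+1}}$ have energy under $\pi^\star$ at most
$$E_0:=2KH\,\Gamma(\rho)\sum_j\mathbb E_{\pi^\star}b_j^2.$$

Now use the performance-difference identity along $\pi^\star$, together with $Q_h^{\widehat\pi}=Q_h^\star-(PY_{h+1})\circ F_h$:
$$\mathrm{gap}(\widehat\pi)=\sum_h\mathbb E_{\pi^\star}\big[Q_h^{\widehat\pi}(S_h,\pi_h^\star(S_h))-Q_h^{\widehat\pi}(S_h,\widehat\pi_h(S_h))\big]\le\sum_h\mathbb E_{\pi^\star}\big[\widehat\Delta_h+\tau_{Y_{h+1}}(S_h)\,\delta_h\big].$$
By (9) and Theorem 1, each of the two terms at stage $h$ is at most $2\kappa\{\mathcal E_h^{\pi^\star}(b_h)+E_0\}$. Summing gives the constant $4\kappa\{1+2KH^2\Gamma(\rho)\}$, which is at most $10\kappa KH^2\Gamma(\rho)$ because $\Gamma\ge2$. ∎

### 4.3 Proof of Theorem 3

Work on the event of Lemma 1(a). Off this event we set $X=H$, which contributes at most $H/n$ to $\mathbb EX$.

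**Step 1: Comparing exploration values.** Let $U$ take values in $[0,H]$. Lemma 2(b) gives $|\nabla PU|^2\le2H\,PU$, so
$$\big|\sqrt{PU(x)}-\sqrt{PU(x')}\big|\le\sqrt H\min\{1,|x-x'|\}.$$
Squaring yields
$$PU(x)\le(1+1/H)\,PU(x')+2H^2\min\{1,|x-x'|^2\}.\tag{12}$$

Fix a round $k$ and a policy $\pi$. Let $U_h^\pi$ and $\widehat U_h^\pi$ be its value functions for the rewards $\bar u^k$, in the true and estimated models respectively. By (2) and (12),
$$U_h^\pi(s)\le3H^2\,\bar u_h^k(s)+(1+1/H)\,PU_{h+1}^\pi(\widehat F_h^k(s,\pi_h(s))).$$
Backward induction gives $U_1^\pi\le3eH^2\,\widehat U_1^\pi\le 9H^2\,\widehat U_1^\pi$. Exchanging the two models gives $\widehat U_1^\pi\le9H^2U_1^\pi$. Since $\pi^k$ maximizes $\widehat U_1^\pi$ at every state,
$$\sup_\pi\sum_h\mathbb E_\pi\bar u_h^k\le81H^4\sum_h\mathbb E_{\pi^k}(u_h^k)^2.\tag{13}$$

**Step 2: Accuracy under all policies.** The final weights $u_h=u_h^{n+1}$ satisfy $u_h\le u_h^k$ for all $k$. Taking traces in $\mathbb E_\nu[\psi\psi^\top]\succeq I/\gamma$ shows that $\psi$ has dimension at most $\gamma$. Hence $u_h\le3\beta\sqrt\gamma$, and so $u_h^2\le9\beta^2\gamma\,\bar u_h^k$. Averaging (13) over $k$ gives
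$$\sum_h\sup_\pi\mathbb E_\pi u_h^2\le\frac{729\,\beta^2\gamma H^5}{n}\sum_{k,h}\mathbb E_{\pi^k}(u_h^k)^2=:X'.$$
By Lemma 1(c), $\mathbb EX'\le C\beta^2\gamma^2H^6M/n$.

**Step 3: Planning.** Proposition 1, Theorem 2(a) and Lemma 1(b) show that, for every task,
$$\mathrm{gap}(\widehat\pi)\le180\,\kappa KH^4\sqrt N\,(X'+4H\beta^2/n)=:X.$$
The right-hand side does not depend on the task. Taking expectations completes the proof. ∎

### 4.4 Proof of Theorem 4

**A two-point construction.** Let $S_1\sim\mathcal N(0,1)$. Unless stated otherwise, $F_1(s,a)=s+a$. For $\theta\in(0,1]$, the two instances have
$$F_2(s,a)=\pm\theta\phi(s),\qquad F_3=0,\qquad r_1=\tfrac12,\qquad r_3(s)=\tfrac12+\tfrac14\sin s.$$
Condition (Match) holds with $v=1$ at stage 1 and $v=0$ afterwards. Up to an additive constant, the first-stage optimal $Q$-functions are
$$Q^\pm=Q^0\pm(Pg)\circ F_1,\qquad Q^0=(Pr_2)\circ F_1-c,\qquad g=\tfrac14e^{-1/2}\sin(\theta\phi).$$

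Let $V^\pm$ and $V^0$ be the maxima over $a$, and set $\chi=V^++V^--2V^0\ge0$. For every action, $\Delta_1^++\Delta_1^-\ge\chi$. Hence the gaps of any policy on the two instances sum to at least $\mathbb E\chi(S_1)$.

Let $\mathbb P_\pm$ be the laws of all the observations. The two expected gaps of a learned policy then sum to at least
$$\mathbb E\chi(S_1)\,\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}.\tag{14}$$
By the chain rule over episodes $t$,
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=2\theta^2\sum_t\mathbb E_-\phi(S_2^t)^2.\tag{15}$$
If this divergence is at most $1/2$, Pinsker's inequality gives $\mathrm{TV}\le1/2$.

**Parts (a) and (b).** Take $\phi=\sin$ and $\theta=1/(2\sqrt n)$, so that (15) is at most $1/2$. Uniformly in $x$, we have $Pg(x)=\theta'\sin x+O(\theta^3)$, where $\theta'=\theta/(4e)$.

For (a), take $\mathcal A=[-1,1]$, $c=a^2/4$ and $r_2=1/2$. Using the actions $\pm t$ as candidates for $V^\pm$ gives
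$$\mathbb E\chi(S_1)\ge2e^{-1/2}\theta'\sin t-t^2/2-O(\theta^3).$$
The choice $t=\theta'$ gives $\mathbb E\chi\ge c_0\theta^2$ for large $n$.

For (b)(i) and (b)(ii), modify this example as stated. The actions $\pm1$ then maximize $Q^0$, so the term $t^2/2$ disappears at $t=1$. Thus $\mathbb E\chi\ge c_0\theta$.

For (b)(iii), take $F_1(s,a)=a$, $\mathcal A=[-1,1]$, $c=a^2/40$ and $r_2=\frac12-\frac14\cos s$. Then $Q^0$ is even in $a$, with derivative $\frac14e^{-1/2}\sin a-a/20>0$ on $(0,1]$. Both endpoints maximize $Q^0$, so $\chi\ge Pg(1)-Pg(-1)\ge c_0\theta$.

In each case, (14) gives the claim.

**Part (c).** Let $L=\rho/2$, $\mathcal A=[-L,L]$ and $\lambda=1/(20L^2)$, and set
$$c(a)=\tfrac\lambda2a^2,\qquad r_2(s)=\tfrac12+\tfrac\lambda2\min\{s^2,9L^2\},\qquad\phi(s)=\cos^{2L^2}\!\big(s/(2L)\big).$$
The feature $\phi$ is a convex combination of cosines with frequencies at most $L$, so we can take $K=\omega=L$. It satisfies $\phi(s)\ge1-s^2/4$ everywhere, and $\phi(s)\le e^{-s^2/4}$ for $|s|\le3L$. Also $\theta\phi/8\le g\le\theta\phi$.

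Let $\zeta=Ce^{-L^2/6}$ and $k(s)=\frac12+\frac\lambda2(s^2+1)$. For $C$ large enough, $\mathbb P(|W|>L)\le\zeta$. Splitting Gaussian expectations on this event gives
$$|Q^0(s,a)-k(s)-\lambda sa|\le\zeta\quad\text{for }|s|,|a|\le L,\qquad\qquad Pg(x)\le\zeta\quad\text{for }L\le|x|\le2L.$$
The lower bound on $\phi$ gives $Pg(x)\ge\theta/16$ for $|x|\le1$.

For $|s|\le L$, the endpoint action with the sign of $s$ shows that $V^-(s)\ge k(s)+\lambda L|s|-2\zeta$. Hence
$$\Delta_1^-(s,a)\ge Pg(s+a)-3\zeta.\tag{16}$$
On the negative instance, informative actions are therefore costly. By (15), (16) and $\phi^2\le8g/\theta$,
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le16\theta\,\{\mathbb E_-\mathrm{Regret}(T)+4\zeta T\}.\tag{17}$$

For $|s|\le1$, the action $a=0$ gives $V^+\ge k+\theta/16-\zeta$. Since $V^0\le k+\lambda L|s|+\zeta$, we obtain
$$\chi(s)\ge\theta/16-\lambda L|s|-5\zeta.$$

First suppose that $T\le1/(12800\,\zeta)$, and take $\theta=T^{-1/3}/64$. Then $\zeta\le\theta/200$. For $L\ge4$, it follows that $\chi\ge\theta/40$ on $|s|\le\theta$, and so $\mathbb E\chi\ge c_0\theta^2$. If $\mathbb E_-\mathrm{Regret}(T)>T^{1/3}$, we are done. Otherwise (17) is at most $1/2$. Summing (14) over episodes then shows that the two regrets add up to at least $c_0T\theta^2/2$, which is of order $T^{1/3}$.

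For larger $T$, apply this argument to the first $\lfloor1/(12800\,\zeta)\rfloor$ episodes. The resulting bound is of order $e^{L^2/18}=e^{\rho^2/72}$. ∎

## 5 Discussion

For the systems studied here, process noise, a convex action set and a strongly convex effort cost give stability for every reward. Fast rates are then a worst-case guarantee, and they survive ties and discontinuous optimal policies.

Several questions remain open. Our results assume exact planning, and we have not optimized the polynomial dependence on the horizon and dimensions. The proof uses nondegenerate Gaussian noise, so it does not cover hard walls or noise that acts on only some coordinates. Finally, (Match) cannot simply be dropped, but we do not claim that it is necessary. It would be valuable to characterize exactly which systems are stable for all rewards.

## Appendix A. Proofs of auxiliary results

### A.1 Proof of Proposition 1

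Set $\widehat Q_h=\widetilde Q_h+\widehat V_h-\max_a\widetilde Q_h$. This function has maximum $\widehat V_h$, and the same greedy actions as $\widetilde Q_h$.

By Lemma 2(a) and (2), the function $(P\widehat V_{h+1})\circ\widehat F_h-(P\widehat V_{h+1})\circ F_h$ has absolute value at most $Hu_h/2$. Its gradient in $a$ is
$$(D_a\widehat F_h-D_aF_h)^\top\nabla P\widehat V_{h+1}(\widehat F_h)+(D_aF_h)^\top\big\{\nabla P\widehat V_{h+1}(\widehat F_h)-\nabla P\widehat V_{h+1}(F_h)\big\},$$
which also has norm at most $Hu_h/2$.

It follows that $|\widetilde Q_h-\mathcal T_h\widehat V_{h+1}|\le\frac32Hu_h$. Since $\max_a\mathcal T_h\widehat V_{h+1}\in[0,H-h+1]$, the projection changes the value by at most $\frac32Hu_h$. Neither the bonus nor the projection depends on $a$, so $3Hu_h$ is an envelope.

If $\sigma=1$, backward induction gives $\widetilde Q_h\ge\mathcal T_h\widehat V_{h+1}\ge Q_h^\star$, and hence $\widehat V_h\ge V_h^\star$. If $\sigma=-1$, it gives $\widetilde Q_h\le\mathcal T_h\widehat V_{h+1}\le Q_h^{\widehat\pi}$, and hence $\widehat V_h\le V_h^{\widehat\pi}$. The projection preserves both inequalities because $V_h^\star$ and $V_h^{\widehat\pi}$ lie in $[0,H-h+1]$. ∎

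### A.2 Proof of Lemma 1

We use two results from [APS11, Theorem 1 and Lemma 11]. Let $|\Phi_j|\le1$ be predictable, let $w_j$ be conditionally standard normal, and set $\Lambda^{k+1}=I+\sum_{j\le k}\Phi_j\Phi_j^\top$. With probability at least $1-\delta$, for all $k\le n$,
$$\Big|(\Lambda^{k+1})^{-1/2}\sum_{j\le k}w_j\Phi_j\Big|^2\le p\log(1+n)+2\log(1/\delta).$$
Moreover, we always have $\sum_{k\le n}\Phi_k^\top(\Lambda^k)^{-1}\Phi_k\le2p\log(1+n)$.

**Part (a).** Write
$$(\widehat\Theta_h-\Theta_h)\Lambda_h^{1/2}=\Big(-\Theta_h+\sum_j\mathrm{rem}_h(s_j,a_j)\Phi_j^\top+\sum_jW_j\Phi_j^\top\Big)\Lambda_h^{-1/2}.$$
The first two terms have Frobenius norm at most $R$ and $\eta\sqrt n$. Apply the quoted bound to each row of the third term, with $\delta=1/(dHn)$. With probability at least $1-1/n$, the total norm is at most $\beta$ at all stages and sample sizes. Since $\Lambda_h^{-1/2}\Phi=z_h\psi$ and $\Lambda_h^{-1/2}D_a\Phi=z_hD\psi$, the bound (2) follows.

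**Part (b).** Let $S\sim\mathcal N(x,I)$, and set $a_k=\|\mathbb ED^kz_h(S)\|_F^2/k!$. Since $\Lambda_h\succeq I$ and $\psi$ has dimension at most $\gamma$, we have $a_k\le\gamma\omega^{2k}/k!$. The Hermite expansion gives
$$\mathbb E\|z_h\|_F^2=\sum_{k\ge0}a_k,\qquad\mathbb E\|Dz_h\|_F^2=\sum_{k\ge0}ka_k.$$
By the choice of $N$,
$$\sum_{k>N}ka_k\le\gamma\omega^2\,2^{-N}e^{2\omega^2}\le1/n.$$
Therefore
$$\mathbb E|\nabla u_h|^2\le4\beta^2\big(N\,\mathbb E\|z_h\|_F^2+1/n\big)\le N\big(\mathbb Eu_h^2+4\beta^2/n\big).$$
Cauchy–Schwarz proves the claim for $S$. Averaging over $x$ proves it for $S_h$ under any policy.

**Part (c).** We have $\|z_h^k(s)\|_F^2\le\gamma\,\mathbb E_{a\sim\nu}[\Phi(s,a)^\top(\Lambda_h^k)^{-1}\Phi(s,a)]$. Using $u^2\le2\eta^2+8\beta^2\|z\|_F^2$ and the second quoted bound, the expected sum is at most
$$2\eta^2n+16\gamma\beta^2p\log(1+n)\le18\gamma M.\qquad∎$$

### A.3 Proof of Lemma 2

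For a unit vector $e$ and $j\in\{1,2\}$, we have
$$\partial_e^jPZ(x)=\mathbb E[Z(x+W)\,\mathrm{He}_j(\langle W,e\rangle)],$$
where $\mathrm{He}_1(t)=t$ and $\mathrm{He}_2(t)=t^2-1$. Under the standard normal law, both polynomials have mean zero. Their mean absolute values are $\sqrt{2/\pi}<1$ and $2\sqrt{2/(\pi e)}<1$. Centering $Z$ proves (a).

For (b), let $y=x'-x$. A change of measure gives
$$\partial_e^jPZ(x')=\mathbb E\big[Z(x+W)\,\mathrm{He}_j(\langle W-y,e\rangle)\,e^{\langle W,y\rangle-|y|^2/2}\big].$$
By Cauchy–Schwarz and a second change of measure, its square is at most
$$P(Z^2)(x)\;e^{|y|^2}\;\mathbb E\,\mathrm{He}_j(\langle W+y,e\rangle)^2.$$
The last expectation is at most $1+t^2$ for $j=1$, and at most $t^4+4t^2+2$ for $j=2$. Both are at most $2(1+t^2)^2$. ∎

## Appendix B. Proofs of the corollaries

**Proof of Corollary 1.** We have
$$\mathbb E_{\pi^\star}\|z_h\|_F^2=\operatorname{tr}[\Lambda_h^{-1}(\Sigma_h\otimes I)]=\mathrm{Sh}_h/n.$$
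Since $\eta^2\le\beta^2/n$, Lemma 1(b) gives $\mathcal E_h^{\pi^\star}(u_h)\le C\sqrt N\beta^2(1+\mathrm{Sh}_h)/n$. On the event of Lemma 1(a), apply Proposition 1 and Theorem 2(c). ∎

**Proof of Corollary 2.** Failure of the event in Lemma 1(a) contributes at most $H$ to the expected regret. Let $x_t=\sum_h\mathbb E_{\pi^t}(u_h^t)^2$. On that event, Proposition 1, Theorem 2(b) and Lemma 1(b) give
$$\mathrm{gap}(\pi^t)\le C\min\Big\{\kappa^{1/3}H^3x_t^{2/3},\ \ \kappa KH^4\,\Gamma(\rho)\sqrt N\,(x_t+H\beta^2/T)\Big\}.$$
Lemma 1(c), with $\gamma=1$, gives $\mathbb E\sum_tx_t\le18HM$. By Jensen's inequality, $\mathbb E\sum_tx_t^{2/3}\le T^{1/3}(18HM)^{2/3}$. Summing each of the two bounds over $t$ proves the claim. ∎
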